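# Order-optimal confidence bounds for online Sobolev regression with known unequal variances and arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reconstruct a function in $W^{m,2}([0,1]^D)$, with integer $m>D/2$, and its derivatives from values at fixed points. The errors are independent and centered, and only bounds $\sigma_i^2$ on their variances are known. For every design, every sequence $\sigma_i$ and every $\beta\le1/8$, we determine the smallest $L^2$ error that can be guaranteed over a Sobolev ball with probability $1-\beta$, up to constants depending only on $m$ and $D$. The answer is explicit, and its dependence on $\beta$ is governed by local sums of $\log(1+t/\sigma_i^2)$. When the radius of the ball is known, it is attained by a spline computed in one pass, in any order of arrival, from $O(\log(1/\beta))$ stored numbers per cell of a sufficiently fine mesh. We also determine the best error of linear methods, which include weighted Tikhonov regularization with prescribed parameters. For an equispaced design with $D=1$, $m=2$, unit variances and unit radius, the optimal squared error has order $\min\{1,N^{-4/5}+\log(1/\beta)/N\}$, against $\min\{1,(N\beta)^{-4/5}\}$ for the best linear method.

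**Keywords:** heteroscedasticity; numerical differentiation; online algorithm; minimax quantile; median of means; splines

**Mathematics Subject Classification:** 41A15, 62C20, 62G08, 62G35

## 1. Introduction

We study the observations

$$y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$

The points $x_i\in\Omega=[0,1]^D$ and the numbers $\sigma_i>0$ are known and nonrandom. The function $f$ lies in $H^m=W^{m,2}(\Omega)$ for an integer $m>D/2$, and

$$\varepsilon_1,\dots,\varepsilon_N\ \text{are independent},\qquad \mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^2\le1. \tag{1.2}$$

Recovering the derivatives of $f$ is a basic ill-posed problem [2]. When $N$ is large, one also wants to discard each observation after reading it.

For $D=1$ and $m=2$, Hu [1] minimizes a weighted Tikhonov functional over cubic splines of mesh size $d=1/M$. The main estimate [1, Theorem 4] states that, with probability $1-\beta$, the error $e$ satisfies

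$$\frac1N\sum_{i=1}^Ne(x_i)^2\le\Big(\frac98\frac{w_{\max}}{w_{\min}}\rho_ud^4+\frac{\alpha}{w_{\min}}\Big)\|f''\|_{L^2}^2+\frac{\sigma_*^2(M+3)}{w_{\min}\beta N}. \tag{1.3}$$

Here $\alpha$ is the regularization parameter, $w_{\min}$ and $w_{\max}$ are the extreme weights, $\sigma_*=\max\sigma_i$, and $\rho_u$ bounds the histogram of the design. The left side is written as an $L^2$ norm in [1], but the quantity estimated there is this mean square. The analysis follows Zhang, Cheng and Zhong [3], who treat equal variances and obtain integral norms where the histogram is bounded below. The last term of (1.3) involves the largest variance, and it multiplies the dimension by $1/\beta$.

Much more is known about the expected error. Rate-optimal online estimators appear in [4, 5], and sharp asymptotics under heteroscedasticity in [6]. Inhomogeneous design densities are studied in [7, 8]. Pathak, Wainwright and Xiao [9] give a variational formula for the minimax risk over ellipsoids under general designs. Expected errors do not determine what is possible for small $\beta$ under (1.2).

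For a single mean, finite variance permits Gaussian-type deviation bounds as long as $\log(1/\beta)$ is at most of the order of the sample size [10, 11]. In regression with independent, identically distributed design points, Lugosi and Mendelson [12] obtain optimal tradeoffs between accuracy and confidence under moment and norm-equivalence assumptions. Ben-Hamou and Guyader [13] find the optimal pointwise deviations for Lipschitz functions under a lower bound on the design measure. Kernel ridge regression with heavy tails is analyzed in [14], with a term polynomial in $1/\beta$, and uniform upper bounds for kernel regression under variance constraints are given in [15]. Li and Neykov [16] characterize the expected risk over star-shaped classes for a random design and a common variance bound. To our knowledge, matching bounds on the quantiles of the $L^2$ error have not been available for arbitrary fixed points and variances.

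In this paper we prove such bounds. Divide $\Omega$ into $M^D$ equal cubes, called cells. Put $w_i=\sigma_i^{-2}$ and, for a cell $I$,

$$\mu(I)=\sum_{x_i\in I}w_i,\qquad \tau(I,t)=\sum_{x_i\in I}\log(1+tw_i),\qquad V_M=\sum_I\frac1{\mu(I)}.$$

Define

$$u_M(\beta)=\min\{u\ge V_M:\ \tau(I,u)\ge\log(1/\beta)\text{ for every cell }I\}, \tag{1.4}$$

with $V_M=u_M(\beta)=\infty$ if some cell is empty. For $\beta\le1/8$ and $R>0$, our results are as follows.

1. If $M$ is a multiple of a fixed integer $W=W(m,D)$, a one-pass spline estimator has squared $L^2$ error at most $C(d^{2m}|f|_m^2+d^Du_M(\beta))$ with probability $1-\beta$. Here $|f|_m$ is the Sobolev seminorm (Theorem 3).
2. Let $M_*$ be the largest power of two with $u_M(\beta)\le R^2M^{D-2m}$, or $1$ if there is none. Over the Sobolev ball of radius $R$, the best error at confidence $1-\beta$ for derivatives of order $k\le m$ has order $RM_*^{k-m}$. Given $R$, our estimator attains it (Theorem 4).
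3. For linear estimators the same formula holds with $V_M/\beta$ in place of $u_M(\beta)$ (Theorem 5). Hence no choice of weights, knots or regularization parameter made without the responses removes the factor $1/\beta$.

When every cell holds a fair share of the data, and at least $\log(1/\beta)$ points, the first result replaces $M/\beta$ in (1.3) by $M+\log(1/\beta)$; see (5.1). The price is a factor $\log(1/\beta)$ in memory and large constants, which we have not optimized. The bound is void on a mesh with an empty cell. By the second result, this is a real obstruction for the integral norm.

The estimator combines several known devices: the median of means [17], medians of interpolants as in the Theil–Sen estimator [18], logarithmic voting weights [19], comparison across scales in the manner of Lepskii [20], and Graham's list scheduling [21]. The lower bounds use the methods of Assouad and Le Cam [22], in the quantile form developed in [23].

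Section 2 describes the algorithm, and Section 3 estimates its error. Section 4 selects the parameters and proves optimality. Sections 5 and 6 give examples and an application, and Section 7 concludes.

## 2. Problem statement and algorithm design

Throughout, $0<\beta\le1/8$ and $L=\log(1/\beta)$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $m$ and $D$ unless stated otherwise. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and set

$$|g|_k^2=\sum_{|\alpha|=k}\|\partial^\alpha g\|^2,\qquad \mathcal F(R)=\{f\in H^m:\ |f|_k\le R\text{ for }0\le k\le m\}.$$

The same seminorm on a cube $J$ is $|g|_{k,J}$. The *minimax quantile* $Q_k$ is the infimum of all $r$ for which some estimator $\hat f$, with values in $H^k$, satisfies

$$\mathbb P(|\hat f-f|_k>r)\le\beta\quad\text{for all }f\in\mathcal F(R)\text{ and all noise laws obeying (1.2)}. \tag{2.1}$$

This definition places no restriction on memory.

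### 2.1. Cells, windows and patches

The cells of the $M$-mesh are products of intervals $[jd,(j+1)d)$, where $d=1/M$ and the last interval is closed. Let $\mathcal V_M\subset H^m$ be the tensor-product splines of coordinate degree $2m-1$ with simple knots on this mesh. For $D=1$ and $m=2$ this is the space used in [1]. Let $P_M$ be the $L^2$ projection onto $\mathcal V_M$.

Let $\Pi$ be the polynomials of total degree less than $m$, and put $n=\dim\Pi$ and $K=8n(n+7)$. Fix nodes $z_1,\dots,z_n\in(0,1)^D$ at which interpolation from $\Pi$ is uniquely solvable.

**Lemma 1.** *There are a power of two $W$, a constant $\Lambda$, and sets $S_1,\dots,S_n$, each a union of $K$ cells of the $W$-mesh, with the following property. For all $q\in\Pi$ and all probability measures $\lambda_j$ on $S_j$,*

$$\|q\|_\infty\le\Lambda\max_j|q(z_j)|,\qquad \|q\|_\infty\le\Lambda\max_j\Big|\int q\,d\lambda_j\Big|. \tag{2.2}$$

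*Proof.* Choose $\Lambda$ with $\|q\|_\infty\le\frac\Lambda2\max_j|q(z_j)|$ on $\Pi$. Since $\Pi$ has finite dimension, there is $\delta>0$ such that $|q(x)-q(z_j)|\le\|q\|_\infty/\Lambda$ for all $x\in\Omega$ with $|x-z_j|\le\delta$. For large $W$, each of these $n$ neighborhoods contains $K$ cells, whose union we call $S_j$. Then

$$\|q\|_\infty\le\frac\Lambda2\max_j\Big|\int q\,d\lambda_j\Big|+\frac12\|q\|_\infty.\qquad\square$$

If $W$ divides $M$, the cells of the $(M/W)$-mesh are called *windows*. Each window consists of $W^D$ cells of the $M$-mesh. We carry the nodes $z_j$ and the sets $S_j$, called *patches*, into each window by translation and scaling. Then (2.2) holds on each window with the same $\Lambda$.

### 2.2. Algorithm

The online stage works on a storage mesh $\bar M$ and distributes the observations of each cell among $B$ *bins*. For a nonempty set $G$ of observations, define its precision, design measure and mean by

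$$\nu_G=\sum_{i\in G}w_i,\qquad \lambda_G=\frac1{\nu_G}\sum_{i\in G}w_i\delta_{x_i},\qquad \bar y_G=\frac1{\nu_G}\sum_{i\in G}w_iy_i.$$

An empty bin has precision zero. By (1.2), for nonrandom $G$,

$$\bar y_G=\int f\,d\lambda_G+\xi_G,\qquad \mathbb E\xi_G=0,\qquad\mathbb E\xi_G^2\le1/\nu_G. \tag{2.3}$$

**Algorithm 1.** Online summary.

**Require:** Integers $\bar M$ and $B$, and the stream $(x_i,\sigma_i,y_i)$.

1. Give each cell of the $\bar M$-mesh $B$ empty bins.
2. When observation $i$ arrives, select the first bin of least precision in the cell containing $x_i$.
3. Add $w_iy_i$ and $w_ix_i^\alpha$, $|\alpha|<m$, to the $n+1$ running sums of that bin. Discard the observation.

For any union $G$ of bins, these sums determine $\nu_G$, $\bar y_G$ and the action of $\lambda_G$ on $\Pi$. For a union $S$ of storage cells, put

$$\tilde\tau(S,t)=\sum_{\text{bins }b\text{ in }S}\log(1+t\nu_b).$$

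Let $M$ be a multiple of $W$ that divides $\bar M$. Define

$$\tilde u_M=\min\{u\ge V_M:\ \tilde\tau(I,u)\ge L/3\text{ for every cell }I\text{ of the }M\text{-mesh}\}, \tag{2.4}$$

with $\tilde u_M=\infty$ if $V_M=\infty$. The *levels* are the numbers $4^{-l}\tilde u_M$, $0\le l\le l_0$, where $l_0$ is the least integer with $4^{l_0}\ge M^D$.

At level $t$, the bins of a patch are grouped into *blocks*. A bin with $t\nu_b\ge1$ is a block by itself. The other bins are scanned in a fixed order and accumulated, and a block is closed as soon as its precision reaches $1/t$. An unfinished last group is ignored. A block $G$ receives the *vote*

$$a_G=\log(1+t\nu_G)\ge\log2.$$

**Algorithm 2.** Reconstruction.

**Require:** The summary, $\beta$, and a multiple $M$ of $W$ that divides $\bar M$ and has $V_M<\infty$.

1. In each window $J$, set $\theta_1=\dots=\theta_n=0$. Perform steps 2–4 for each level $t$ in increasing order, skipping any level at which some patch has no block.
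2. For every tuple $(G_1,\dots,G_n)$ with one block from each patch, find $q\in\Pi$ such that $\int q\,d\lambda_{G_j}=\bar y_{G_j}$ for all $j$. Give $q$ the weight $\prod_ja_{G_j}$.
3. For each $j$, let $c_j(t)$ be the smallest weighted median of the values $q(z_j)$.
4. Replace $\theta_j$ by the nearest point of $[c_j(t)-r_t,\,c_j(t)+r_t]$, where $r_t=\Lambda\sqrt{8nt}$.
5. On each window, let $\hat p$ be the element of $\Pi$ with $\hat p(z_j)=\theta_j$ for all $j$. **Return** $\hat f=P_M\hat p$.

The systems in step 2 have unique solutions by (2.2).

**Remark 1.** Algorithm 1 stores $(n+1)B\bar M^D$ sums. With a heap in each cell, an update takes $O(\log(2B))$ operations. Apart from the monotone scalar equations in (2.4), the cost of Algorithm 2 is polynomial in $\bar M$ and $B$ for fixed $m$ and $D$. Bins, levels, blocks and votes do not depend on the responses, so they are nonrandom.

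## 3. Error estimation

We first bound the error in terms of the levels at which the vote goes wrong. We then control those levels in probability. Two lemmas are needed, of which the first is standard.

**Lemma 2.** *Let $f\in H^m$.*

*(a) For every cube $J\subset\Omega$ of side $h$ there is $p\in\Pi$ with*

$$h^{D/2}\|f-p\|_{L^\infty(J)}+\sum_{k=0}^mh^k|f-p|_{k,J}\le Ch^m|f|_{m,J}.$$

*(b) For every $g\in L^2(\Omega)$,*

$$\sum_{k=0}^md^{2k}|P_Mg-f|_k^2\le C\big(\|g-f\|^2+d^{2m}|f|_m^2\big).$$

*Proof.* Part (a) is the Bramble–Hilbert lemma together with the Sobolev embedding [24, Section 4.3].

For (b), take a tensor-product quasi-interpolant $T$ with values in $\mathcal V_M$ [25, Chapters 6 and 12]. It is linear and reproduces $\Pi$. It also satisfies $\|Tv\|_{L^\infty(I)}\le C\|v\|_{L^\infty(I^+)}$ for each cell $I$, where $I^+\subset\Omega$ is a cube of side at most $Cd$ containing $I$.

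Put $s=Tf$. With $p$ from (a) on $I^+$, we have $f-s=(f-p)-T(f-p)$. The inverse inequality for polynomials on $I$ gives $d^k|f-s|_{k,I}\le Cd^m|f|_{m,I^+}$. The cubes $I^+$ have bounded overlap, so $d^k|f-s|_k\le Cd^m|f|_m$. The inverse inequality also gives

$$d^k|P_Mg-s|_k\le C\|P_M(g-s)\|\le C(\|g-f\|+\|f-s\|).$$

The triangle inequality proves (b). $\square$

The second lemma shows that the summary retains the information measured by $\tau$, whatever the order of arrival.

**Lemma 3.** *For every union $I$ of storage cells and every $t>0$,*

$$\tilde\tau(I,t)\ge\log(1+t\mu(I)),\qquad \tilde\tau(I,t)\ge\min\{\tau(I,t)/3,\ B\log2\}.$$

*In particular, $\tilde u_M\le u_M(\beta)$ if $B\ge L/2$.*

*Proof.* The first inequality follows from $\prod_b(1+t\nu_b)\ge1+t\sum_b\nu_b$.

By additivity, it suffices to prove the second for one storage cell. If all its bins have $t\nu_b\ge1$, then $\tilde\tau(I,t)\ge B\log2$. Otherwise the least precision of a bin has been below $1/t$ at all times. Consider a nonempty bin $b$, and let $w$ be the weight of its last observation. The selection rule gives $s:=t(\nu_b-w)<1$. Since $s\le2\log(1+s)$ on $[0,2]$,

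$$\sum_{i\in b}\log(1+tw_i)\le\log(1+tw)+s\le3\log(1+t\nu_b).$$

Summing over the bins gives $\tau(I,t)\le3\tilde\tau(I,t)$. The last assertion holds because $(\log2)/2>1/3$. $\square$

For the rest of this section, fix $M$ as in Algorithm 2 and write $u=\tilde u_M$.

**Definition 1.** *A block $G$ at level $t$ is bad if $|\xi_G|>\sqrt{8nt}$. A patch fails at level $t$ if it has no block, or if its bad blocks carry at least a fraction $1/(2n)$ of its total vote. A window fails if one of its patches does. Let $X_J$ be the largest level at which the window $J$ fails, with $X_J=0$ if there is none.*

The variables $X_J$ are independent and do not depend on $f$. We begin with the deterministic part.

**Theorem 1.** *If $X_J<u$ for every window $J$, then for every $f\in H^m$,*

$$\sum_{k=0}^md^{2k}|\hat f-f|_k^2\le C\Big(d^{2m}|f|_m^2+d^Du+d^D\sum_JX_J\Big).$$

*Proof.* Fix $J$, take $p$ from Lemma 2(a), and put $b_J=\|f-p\|_{L^\infty(J)}$.

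Suppose that $J$ does not fail at level $t$. The tuples without bad blocks carry a fraction of the total weight greater than $(1-1/(2n))^n\ge1/2$. For such a tuple, (2.2) and (2.3) give $\|q-p\|_{L^\infty(J)}\le\Lambda b_J+r_t$. Therefore

$$|c_j(t)-p(z_j)|\le\Lambda b_J+r_t,\qquad j=1,\dots,n. \tag{3.1}$$

The number $T_J=\max\{4^{-l_0}u,4X_J\}$ is a level, and $J$ fails at no level $t\ge T_J$. Immediately after level $T_J$ has been processed,

$$|\theta_j-p(z_j)|\le\Lambda b_J+2r_{T_J}. \tag{3.2}$$

At each later level, (3.1) shows that the interval in step 4 contains a point within $\Lambda b_J$ of $p(z_j)$. The new $\theta_j$ lies between the old $\theta_j$ and that point. Hence (3.2) persists until the end.

By (2.2), $\|\hat p-f\|_{L^\infty(J)}^2\le C(b_J^2+T_J)$. Each window has volume $(Wd)^D$, and Lemma 2(a) gives $d^Db_J^2\le Cd^{2m}|f|_{m,J}^2$. Thus

$$\|\hat p-f\|^2\le C\Big(d^{2m}|f|_m^2+d^D\sum_JT_J\Big).$$

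There are at most $M^D\le4^{l_0}$ windows, so $\sum_JT_J\le u+4\sum_JX_J$. Now apply Lemma 2(b). $\square$

Next comes the random part. We bound the sum of the $X_J$ directly, so that the cost of confidence is paid once for the whole domain.

**Theorem 2.** *With probability at least $1-\beta$, we have $X_J<u$ for every $J$ and $\sum_JX_J\le(6n+1)u$.*

*Proof.* **Step 1: One patch.** Fix a patch $S$ and a level $t$, and let $A$ be the total vote of its blocks. A block formed by accumulation has $1\le t\nu_G<2$. For such a block,

$$\sum_{b\subset G}\log(1+t\nu_b)\le t\nu_G\le2a_G.$$

A block consisting of one bin contributes exactly $a_G$ to $\tilde\tau(S,t)$, and the ignored bins contribute at most $1$ together. Hence

$$A\ge(\tilde\tau(S,t)-1)/2.$$

By (2.3) and Chebyshev's inequality, $G$ is bad with probability at most $1/(8nt\nu_G)$. Since $e^{a_G}-1=t\nu_G$,

$$\mathbb E\exp(a_G\mathbf 1_{\{G\text{ bad}\}})\le1+\frac1{8n}.$$

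The blocks are independent, and there are at most $A/\log2\le2A$ of them. Markov's inequality gives

$$\mathbb P(S\text{ fails at }t)\le\exp\Big(-\frac A{2n}+\frac{2A}{8n}\Big)\le2\exp\Big(-\frac{\tilde\tau(S,t)}{8n}\Big). \tag{3.3}$$

This also holds when there is no block, since then $A=0$.

**Step 2: One window.** Put $v_J=\sum_{I\subset J}1/\mu(I)$, the sum being over cells of the $M$-mesh. Then $\sum_Jv_J=V_M\le u$.

Let $I\subset J$ and $t\le u$. Lemma 3 gives $\tilde\tau(I,t)\ge\log(1+t/v_J)$. Concavity in $t$ and (2.4) give $\tilde\tau(I,t)\ge Lt/(3u)$. A patch has $8n(n+7)$ cells. Use the first bound on $8n(n+1)$ of them and the second on the remaining $48n$. Then (3.3) and a union bound over the patches yield

$$\mathbb P(J\text{ fails at }t)\le2n\,(1+t/v_J)^{-(n+1)}e^{-2Lt/u}. \tag{3.4}$$

**Step 3: All windows.** At $t=u\ge v_J$, the right side of (3.4) is at most $2n\,2^{-n}(v_J/u)\beta^2\le(v_J/u)\beta^2$. Summing over $J$, we find that some $X_J$ equals $u$ with probability at most $\beta^2$.

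Put $\kappa=2L/u$. By (3.4) and the inequality $e^s-1\le se^s$,

$$\mathbb Ee^{\kappa X_J}\le1+2n\kappa\sum_{\text{levels }t}\frac t{(1+t/v_J)^2}\le1+2n\kappa v_J\sum_{\text{levels }t}\min\Big\{\frac t{v_J},\frac{v_J}t\Big\}.$$

The levels form a geometric sequence of ratio $4$, so the last sum is at most $8/3$. Hence $\mathbb Ee^{\kappa X_J}\le e^{6n\kappa v_J}$. By independence,

$$\mathbb P\Big(\sum_JX_J>(6n+1)u\Big)\le e^{6n\kappa V_M-(6n+1)\kappa u}\le e^{-\kappa u}=\beta^2.$$

The two exceptional events have total probability at most $2\beta^2\le\beta$. $\square$

Together, the two parts give the error estimate.

**Theorem 3.** *Assume (1.2) and $0<\beta\le1/8$. Let $B\ge L/2$, and let $M$ be a multiple of $W$ that divides $\bar M$ and has no empty cell. For any fixed order of arrival there is an event of probability at least $1-\beta$ on which, for every $f\in H^m$, the output of Algorithms 1 and 2 satisfies*

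$$\sum_{k=0}^md^{2k}|\hat f-f|_k^2\le C\big(d^{2m}|f|_m^2+d^D\tilde u_M\big)\le C\big(d^{2m}|f|_m^2+d^Du_M(\beta)\big). \tag{3.5}$$

*Proof.* Theorems 1 and 2 give the first inequality, and Lemma 3 gives the second. $\square$

**Remark 2.** The estimator in Theorem 3 uses no bound on $f$. The constant in (3.5) involves neither a histogram bound nor a ratio of variances.

## 4. Parameter selection and optimality

Recall that $M_*=M_*(\beta)$ is the largest power of two satisfying

$$u_M(\beta)\le R^2M^{D-2m}, \tag{4.1}$$

and that $M_*=1$ if there is none. The Cauchy–Schwarz inequality gives $V_M\ge M^{2D}/\sum_iw_i$, so

$$M_*\le\max\Big\{1,\Big(R^2\sum_iw_i\Big)^{1/(2m+D)}\Big\}.$$

An upper bound on $R^2\sum_iw_i$ is therefore enough to choose the storage mesh in Table 1. The mesh $\hat M$ is computed from the summary after the data have been read.

**Table 1.** Choice of the parameters.

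| Parameter | Value |
|---|---|
| Bins per cell $B$ | any integer $B\ge L/2$ |
| Storage mesh $\bar M$ | any power of two with $\bar M\ge\max\{W,M_*\}$ |
| Reconstruction mesh $\hat M$ | the largest power of two $M\in[W,\bar M]$ with $\tilde u_M\le R^2M^{D-2m}$; if there is none, return $\hat f=0$ |

For the lower bounds we use two noise laws. *Gaussian noise* means independent standard normal $\varepsilon_i$. *Student noise* means independent $\varepsilon_i$ with density $(2/\pi)(1+s^2)^{-2}$, which has mean $0$ and variance $1$.

**Lemma 4.** *Let $M\ge1$, $u=R^2M^{D-2m}$ and $0\le k\le m$. For an estimator $\hat f$, put*

$$p^*=\sup_{f\in\mathcal F(R)}\mathbb P\big(|\hat f-f|_k\ge cRM^{k-m}\big),$$

*where $c=c(m,D)>0$ is sufficiently small.*

*(a) If $V_M>u$, then $p^*\ge1/7$ for both Student and Gaussian noise.*

*(b) If some cell has $\tau(I,u)<L$, then $p^*>\beta$ for Student noise. If some cell has $u\mu(I)<L$, then $p^*>\beta$ for Gaussian noise.*

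*Proof.* For a Student variable $\varepsilon$, Jensen's inequality and symmetry give

$$2\,\mathbb E\log\frac{1+(\varepsilon+\Delta)^2}{1+\varepsilon^2}\le2\log\Big(1+\Delta^2\,\mathbb E\frac1{1+\varepsilon^2}\Big)\le2\log(1+\Delta^2).$$

The Kullback–Leibler divergence between the laws of the data under $f$ and $g$ therefore satisfies

$$\mathrm{KL}(f,g)\le2\sum_i\log\big(1+w_i(f-g)(x_i)^2\big). \tag{4.2}$$

For both noise laws, $\mathrm{KL}(f,g)\le2\sum_iw_i(f-g)(x_i)^2$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^D)$ with $\|\varphi\|_\infty\le1$ and $|\varphi|_l\le1$ for all $l\le m$. All these seminorms are positive. The rescaled copy $\varphi_I$ on a cube $I$ of side $h$ has $|\varphi_I|_l^2=h^{D-2l}|\varphi|_l^2$.

(a) Since $V_M>u$, we can choose $\eta_I\ge0$ with $\eta_I^2\mu(I)\le1/16$ and $\sum_I\eta_I^2=u/16$. If a cell is empty, we put the whole sum on it. For any signs $\omega_I$, the function $f_\omega=\sum_I\omega_I\eta_I\varphi_I$ has $|f_\omega|_l^2\le R^2d^{2m-2l}/16$, so it lies in $\mathcal F(R)$.

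Changing one sign gives a divergence of at most $8\eta_I^2\mu(I)\le1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. If the signs are independent and uniform, every guess of $\omega_I$ is thus wrong with probability at least $1/4$.

Let $\hat\omega_I$ be a sign that minimizes $|\hat f-\hat\omega_I\eta_I\varphi_I|_{k,I}$, and set

$$Z=\frac{16}u\sum_I\eta_I^2\mathbf 1_{\{\hat\omega_I\ne\omega_I\}}.$$

The triangle inequality in each cell gives $|\hat f-f_\omega|_k^2\ge R^2d^{2m-2k}|\varphi|_k^2Z/16$. Since $0\le Z\le1$ and $\mathbb EZ\ge1/4$, we have $\mathbb P(Z\ge1/8)\ge1/7$. The same bound holds for some fixed $\omega$.

(b) Divide $I$ into $6^D$ equal cubes. One of them, $I'$, has $\tau(I',u)<L/6$ in the Student case, or $u\mu(I')<L/6$ in the Gaussian case. Put $g=6^{-m}\sqrt u\,\varphi_{I'}$. Then

$$|g|_l^2=6^{2l-2m-D}R^2d^{2m-2l}|\varphi|_l^2,$$

so $g\in\mathcal F(R)$ and $|g|_k\ge2cRM^{k-m}$. In both cases $\mathrm{KL}(0,g)<L/3$. By the Bretagnolle–Huber inequality [22, Chapter 2],

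$$\mathbb P_0\big(|\hat f|_k\ge\tfrac12|g|_k\big)+\mathbb P_g\big(|\hat f-g|_k\ge\tfrac12|g|_k\big)\ge\tfrac12e^{-\mathrm{KL}(0,g)}>\tfrac12\beta^{1/3}\ge2\beta.\qquad\square$$

We can now prove the main result.

**Theorem 4.** *Let $m>D/2$ be an integer, $0\le k\le m$, $R>0$ and $0<\beta\le1/8$. For every $N$, all points $x_i\in\Omega$ and all $\sigma_i>0$,*

$$cRM_*^{k-m}\le Q_k\le CRM_*^{k-m}. \tag{4.3}$$

*Algorithms 1 and 2 with the parameters of Table 1 attain the upper bound, for all $k$ on the same event. The lower bound holds even if the noise is known to be Student noise.*

*Proof.* The mesh $\hat M$ is nonrandom. If $M_*\ge W$, Lemma 3 shows that $\hat M$ exists and $\hat M\ge M_*$. If $M_*<W$ and $\hat M$ exists, then again $\hat M\ge M_*$. In either case Theorem 3 gives, with probability at least $1-\beta$,

$$|\hat f-f|_k\le CR\hat M^{k-m}\le CRM_*^{k-m}.$$

If $\hat M$ does not exist, then $M_*<W$, and the zero estimator has error at most $R\le W^mRM_*^{k-m}$.

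For the lower bound, $M=2M_*$ violates (4.1). With $u=R^2M^{D-2m}$, this means that $V_M>u$ or that $\tau(I,u)<L$ for some cell. Lemma 4 applies in both cases, since $1/7>\beta$. $\square$

The confidence level need not be chosen in advance. The following argument adapts a device from [11].

**Corollary 1.** *Fix $k$, $R$ and $0<\beta_{\min}\le1/8$. Run Algorithm 1 with $B\ge2\log(1/\beta_{\min})$ and a power of two $\bar M\ge\max\{W,M_*(1/8)\}$. From this summary one can compute a single estimator that satisfies (2.1) with $r=CRM_*(\beta)^{k-m}$ for every $\beta\in[\beta_{\min},1/8]$.*

*Proof.* For even $M$ we have $V_{M/2}\le V_M$, and $\tau$ is additive over cells. Hence $u_{M/2}(\beta^2)\le u_M(\beta)$, and so $M_*(\beta^2)\ge M_*(\beta)/2$. Also, $M_*(\beta)$ is nondecreasing in $\beta$.

Put $\beta_j=8^{-2^j}$ for $j\ge0$. For each $j$ with $\beta_j\ge\beta_{\min}^4$, let $\hat f_j$ be the estimator of Theorem 4 at level $\beta_j$, and let $s_j$ be its error bound. Start from $g=\hat f_0$. For $j=1,2,\dots$ in this range, project $g$ radially onto the ball $\{v:|v-\hat f_j|_k\le s_j\}$. This is a nearest-point projection for a Hilbert seminorm, so it does not increase the distance to any point of the ball.

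Suppose that $\beta_{j+1}<\beta\le\beta_j$. Outside an event of probability at most $\sum_{l\ge j+2}\beta_l\le\beta_{j+1}$, the function $f$ belongs to every ball of index at least $j+2$. The final error is then at most $2s_{j+2}$. Finally, $M_*(\beta_{j+2})\ge M_*(\beta_j)/4\ge M_*(\beta)/4$. $\square$

We next compare $Q_k$ with two benchmarks. Let $Q_k^{\rm lin}$ be defined by (2.1) for estimators of the form $g_0+\sum_iy_ig_i$ with nonrandom $g_i\in H^k$. This class contains the method of [1] whenever its parameters are chosen without the responses. Let $Q_k^{\rm G}$ be defined by (2.1) for all estimators, but with Gaussian noise only. Define $M_{\rm lin}$ and $M_{\rm G}$ in the same way as $M_*$, with $u_M(\beta)$ replaced respectively by

$$V_M/\beta\qquad\text{and}\qquad\max\Big\{V_M,\ \max_I\frac L{\mu(I)}\Big\}.$$

**Theorem 5.** *Under the assumptions of Theorem 4,*

$$Q_k^{\rm lin}\asymp RM_{\rm lin}^{k-m},\qquad Q_k^{\rm G}\asymp RM_{\rm G}^{k-m}.$$

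*Proof.* **Upper bounds.** Let $M$ be the mesh in question. If $M<W$, use the zero estimator. Otherwise, identify each cell with its set of observations, and choose one cell $I_j$ from each patch. On each window define $\hat p\in\Pi$ by $\int\hat p\,d\lambda_{I_j}=\bar y_{I_j}$ for all $j$. By (2.2), (2.3) and Lemma 2, the linear estimator $P_M\hat p$ satisfies

$$d^{2k}|P_M\hat p-f|_k^2\le C\Big(d^{2m}R^2+d^D\sum_I\xi_I^2\Big).$$

By Markov's inequality, $\sum_I\xi_I^2\le V_M/\beta$ with probability at least $1-\beta$. For independent centered normal variables $\xi_I$ with variances $v_I$, [26, Lemma 1] implies

$$\mathbb P\Big(\sum_I\xi_I^2>2\sum_Iv_I+3L\max_Iv_I\Big)\le e^{-L}.$$

For Gaussian noise we apply this with $v_I=1/\mu(I)$. Both upper bounds follow.

**Lower bounds.** The Gaussian case follows from Lemma 4 with $M=2M_{\rm G}$.

For the linear case we use rare large errors, as Catoni [10] does for the sample mean. Suppose that $\hat f=g_0+\sum_iy_ig_i$ satisfies (2.1). Put $\ell_i=\sigma_i|g_i|_k$ and $\Gamma=\sum_i\ell_i^2$. If $\ell_i>0$, set $\pi_i=4\beta\ell_i^2/\Gamma$, and let $\varepsilon_i$ take each of the values $\pm\pi_i^{-1/2}$ with probability $\pi_i/2$ and vanish otherwise. Call a nonzero value of such an $\varepsilon_i$ a jump. If $\ell_i=0$, let $\varepsilon_i$ be a random sign, which does not affect the loss.

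There is no jump with probability at least $1-4\beta>\beta$. Hence the bias of $\hat f$ has seminorm at most $r$ for every $f\in\mathcal F(R)$. If $\Gamma>0$, exactly one jump occurs with probability at least $4\beta(1-4\beta)>\beta$. On that event the random part of $\hat f$ has seminorm $\sqrt{\Gamma/(4\beta)}$, which must therefore be at most $2r$. Thus $\Gamma\le16\beta r^2$.

Now apply the same estimator to Gaussian observations with variances $\sigma_i^2/\beta$. Its mean squared error on $\mathcal F(R)$ is at most $r^2+\Gamma/\beta\le17r^2$. In this experiment $V_M$ becomes $V_M/\beta$. Lemma 4(a) with $M=2M_{\rm lin}$ gives $17r^2\ge c^2R^2M^{2k-2m}/7$. $\square$

## 5. Illustrative examples

In this section $D=1$ and $m=2$, as in [1]. By (4.3), $Q_1^2\asymp RQ_0$, so it is enough to compute $Q_0$.

**Example 1 (comparison with (1.3)).** Let $M$ be a multiple of $W$. Suppose that each cell contains at least $\gamma N/M\ge L$ observations with $\sigma_i\le\sigma$. The remaining variances are arbitrary. Then

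$$u_M(\beta)\le\sigma^2\max\Big\{\frac{M^2}{\gamma N},\ e^{LM/(\gamma N)}-1\Big\}\le\frac{\sigma^2M(M+2L)}{\gamma N}.$$

By Theorem 3, with probability at least $1-\beta$,

$$\|\hat f-f\|^2+d^2\|\hat f'-f'\|^2\le C\Big(d^4\|f''\|^2+\frac{\sigma^2(M+\log(1/\beta))}{\gamma N}\Big). \tag{5.1}$$

The mean square error at the design points is at most $2\rho_u$ times the left side [3, Lemma 3.4]. Thus (5.1) also controls the quantity in (1.3).

**Example 2 (equal variances).** Let $x_i=(i-\frac12)/N$ and $\sigma_i=\sigma$, and put $H=R^2L^3/(\sigma^2N^3)$. Then

$$Q_0^2\asymp\min\Big\{R^2,\ \frac{R^2}{N^4}+R^{2/5}\Big(\frac{\sigma^2}N\Big)^{4/5}+\frac{\sigma^2L}N+R^2\Big(\frac L{N\log(e+H)}\Big)^4\Big\}. \tag{5.2}$$

To see this, note that some cell is empty if $M>N$. For $M\le N$, each cell contains between $N/(2M)$ and $2N/M$ points. Up to constants, (4.1) therefore amounts to

$$\frac NM\ge1,\qquad\frac{NR^2}{\sigma^2M^5}\ge1,\qquad\frac N{ML}\log\Big(1+\frac{R^2}{\sigma^2M^3}\Big)\ge1.$$

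Each left side is decreasing in $M$ and at least doubles when $M$ is halved. Constants and rounding thus move the thresholds only by bounded factors. With $z=ML/N$, the third threshold solves $z^3(e^z-1)=H$, so $z\asymp\min\{H^{1/4},\log(e+H)\}$. This proves (5.2).

In the same way, Theorem 5 shows that $(Q_0^{\rm G})^2$ is given by (5.2) without the last summand, and that

$$(Q_0^{\rm lin})^2\asymp\min\Big\{R^2,\ \frac{R^2}{N^4}+R^{2/5}\Big(\frac{\sigma^2}{N\beta}\Big)^{4/5}\Big\}.$$

For $R=\sigma=1$ we obtain the orders stated in the abstract. At $\beta=1/N$, our estimator keeps the squared error $O(N^{-4/5})$, whereas no linear method can guarantee an error that tends to zero.

The last summand of (5.2) can dominate. Take $R=1$, $N$ a large perfect square and $L=\sqrt N$. Compare $N$ equispaced observations of variance $1$ with $\sqrt N$ equispaced observations of variance $N^{-1/2}$. The total precisions agree, and under Gaussian noise both squared quantiles have order $N^{-1/2}$. Under (1.2), the first still has order $N^{-1/2}$, but the second has order $(\log N)^{-4}$.

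**Example 3 (unbounded variance function).** Keep the equispaced design, and let $R=1$ and $\sigma_i=x_i^{-a}$ with $0\le a<1/2$. Constants may now depend on $a$. For $M\le N$, the $j$th cell has $\mu(I_j)\asymp(N/M)(j/M)^{2a}$, so $V_M\asymp M^2/N$. Since $M^{-3}w_i\le1$, we also have $\min_I\tau(I,M^{-3})\asymp NM^{-4-2a}$. Hence

$$Q_0^2\asymp\min\big\{1,\ N^{-4/5}+(L/N)^{2/(2+a)}\big\}.$$

Although $\sigma_*^2$ grows like $N^{2a}$, the rate at fixed confidence is unaffected. The noisy end of the interval changes only the exponent of the confidence term.

## 6. An application to coefficient identification

Let $D=1$ and $m=2$. Following [1, Section 6.1], we seek the coefficient $a(x)$ in the equation $f'+af=g$, where $g$ is known and $f$ is observed through (1.1). Assume that $f\in\mathcal F(R)$, that $a$ is bounded, and that $f\ge f_0$ for a known constant $f_0>0$.

Take $\hat f$ from Theorem 4, and put $F=\max\{\hat f,f_0\}$ and $\hat a=(g-\hat f')/F$. Then

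$$\hat a-a=\frac{f'-\hat f'+a(f-F)}F,\qquad|f-F|\le|f-\hat f|.$$

Consequently, for every design and all $\sigma_i$, with probability at least $1-\beta$,

$$\|\hat a-a\|\le\frac{CR}{f_0}\Big(\frac1{M_*}+\frac{\|a\|_\infty}{M_*^2}\Big).$$

## 7. Conclusions

For independent errors with known variance bounds and $\beta\le1/8$, two conditions determine the attainable accuracy over a Sobolev ball, up to constants. The condition on $V_M$ measures the noise accumulated over all cells. The condition on $\tau$ asks whether the weakest cell has enough independent information for the required confidence. A one-pass spline estimator attains the resulting bound, and linear methods in general do not.

The optimal choice of the mesh uses $R$, and the storage mesh must be fixed before the data arrive. We have not addressed unknown variance bounds, and we do not know whether the factor $\log(1/\beta)$ in the memory is necessary.
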